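# Estimation of the Noise Distribution in Presence of Unknown Signals Occupying Less Than Half of an Incoherent Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

A record of $N$ samples is the sum of an unknown signal and of i.i.d. centred noise. The noise distribution is unknown, apart from a bound on one moment of order larger than two. The signal has at most a fraction $p\le p_0<1/2$ of non-zero coefficients in a known orthonormal transform whose entries are bounded by $\mu$. The positions and amplitudes of these coefficients are arbitrary. We estimate the log-characteristic function of the noise, with its first two derivatives, on any fixed interval around the origin where the characteristic function is bounded away from zero. The error is $O(p/\log(1/\mu)+\mu^c)$ for some $c>0$. If $p$ is fixed and $\mu$ is polynomially small in $N$, as for the Fourier transform, this rate is minimax. It is then the rate for estimating just the variance of noise known to be Gaussian. When $\mu\to0$, the whole distribution is consistently estimable if it is determined by its moments or if its characteristic function has no real zero. The value one half is sharp: at $p=1/2$, for the Fourier, cosine and Walsh–Hadamard transforms of even length, no method can distinguish a noise distribution from its mirror image.

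**Index Terms:** Weak sparsity, non-Gaussian noise, nonparametric estimation, minimax rate, Lindeberg method, spectrum sensing.

## I. INTRODUCTION

A receiver that monitors a busy band has to learn its noise while the transmitters are active. It seldom knows which frequencies they use or how strong they are. Radio noise is also frequently impulsive [2], so that its variance does not describe it, and uncertainty about the noise limits what can be detected [3].

Pastor and Socheleau [1] approached this situation through *weak sparsity*: in a suitable transform domain, signals are present at most half of the time. Their trimmed estimator, the DATE, estimates the standard deviation of Gaussian noise. It rests on a limit theorem in which the minimum signal to noise ratio (SNR) tends to infinity. They left non-Gaussian noise as a perspective and suggested that the statistical properties of the transform might help.

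For Gaussian noise, the variance problem is now well understood. Following the Fourier methods of Jin and Cai [4], Comminges, Collier, Ndaoud and Tsybakov [5] found the minimax rate, and Kotekal and Gao [6] extended it to all occupancies $p<1/2$. For fixed $p$ this rate is $1/\log N$, with no condition on the SNR. The picture changes if the distribution is unknown. When the noise is i.i.d. in the domain where the signal is sparse, even its variance cannot be estimated consistently at fixed $p$ [5]. In linear regression with proportionally many known regressors, El Karoui and Purdom [7] showed that residuals misrepresent the noise distribution, and they proposed a correction by deconvolution. In our problem, the active regressors are unknown as well.

This paper asks whether weak sparsity determines the noise *distribution*, when the noise is i.i.d. in time and the signal is sparse in a transform such as Fourier's. There are two obstacles. First, the transform makes each noise coefficient nearly Gaussian [8], so the histogram of the coefficients asymptotically retains nothing of the noise but its variance. Second, coefficients comparable to the noise level cannot be detected reliably. Removing the detected ones leaves an unknown residual signal whose power is comparable to that of the noise.

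We nevertheless obtain a positive answer. Assume that the noise is centred with a bounded moment of order larger than two, and that the occupancy $p$ is at most $p_0<1/2$. Let $\mu$ be the largest modulus of an entry of the transform.

1. On any fixed interval around the origin where the characteristic function stays away from zero, its logarithm can be estimated with error $O(p/\log(1/\mu)+\mu^c)$, uniformly over all signals (Theorem 2). For fixed $p$ and polynomially small $\mu$, this is minimax (Theorem 3).
2. If $\mu\to0$, the distribution is consistently estimable when it is determined by its moments, or when its characteristic function has no real zero (Corollary 1).
3. For the usual transforms of even length, consistent estimation becomes impossible at $p=1/2$ (Theorem 3).

To our knowledge, no consistent estimator of the noise distribution was known for arbitrary signals at a fixed occupancy.

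The estimator applies to each coefficient a nonlinearity that erases the signal on average, and then inverts the transform. The output behaves like a small residual signal, plus a filtered copy of the original noise, plus independent Gaussian noise. The filter depends on the unknown signal, but it can be estimated. When $p<1/2$, its central tap dominates the others at a positive fraction of the time indices. This allows the characteristic function to be computed recursively, outward from the origin.

Several ingredients have precedents. The nonlinearity is a primitive of a deconvolution kernel of the kind used by Jin [9]. We combine two noisy copies of one variable, as in Kotlarski's lemma [10], and use second derivatives of log-characteristic functions, as Bonhomme and Robin do [11]. The decomposition into a linear part and a Gaussian part is familiar from approximate message passing, where Dudeja, Lu and Sen [12] proved universality for randomly signed matrices and Gaussian or constant initializations. We need a single step, but for a deterministic matrix, an arbitrary signal and non-Gaussian noise. We prove it by a variant of Lindeberg's method [13].

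Section II states this limit theorem. Section III constructs the estimator, bounds its risk and discusses its optimality. Section IV draws consequences for spectrum sensing, and Section V concludes.

## II. THEORETICAL BACKGROUND

### A. Preliminary material

The record is $S+X\in\mathbb R^N$, where $S$ is the signal and $X$ is the noise. Given a real orthogonal matrix $U$, put $\Lambda=US$. The transformed observation is
$$Y=\Lambda+UX. \tag{1}$$
The *coherence* of $U$ is $\mu=\max_{k,j}|U_{kj}|$, and $\mu\ge N^{-1/2}$. For $r\ge2$, the sum of $|U_{kj}|^r$ along any row or column is at most $\mu^{r-2}$. The real Fourier, cosine (DCT-II) and Walsh–Hadamard transforms, applied to non-overlapping frames of length $L$, have $\mu\le\sqrt{2/L}$.

Fix $a=2+\alpha\in(2,3]$, $R\ge1$ and $\tau\in(0,1/2]$. We use the following assumptions.

- **(A1)** The $X_n$ are i.i.d. with distribution $F$, and $\mathbb EX_1=0$, $\mathbb E|X_1|^a\le1$.
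- **(A2)** $\Lambda$ is deterministic and has at most $pN$ non-zero entries.
- **(A3)** The characteristic function $\phi$ of $F$ satisfies $|\phi|\ge\tau$ on $[-R,R]$.

Any known bound on the moment reduces to (A1) by a change of unit. Let $\mathcal F_a$ be the class of distributions defined by (A1), and let $\mathcal F_a(R,\tau)$ be its subclass defined by (A3). Since $\operatorname{Re}\phi(u)\ge1-u^2/2$, we have $\mathcal F_a(1,1/2)=\mathcal F_a$.

Let $\sigma^2\le1$ be the noise variance. Let $\psi$ be the continuous logarithm of $\phi$ with $\psi(0)=0$, and set
$$\chi(u)=\psi(u)+\sigma^2u^2/2,\qquad \rho(u)=\phi(u)e^{\sigma^2u^2/2}.$$
Thus $\chi(0)=\chi'(0)=\chi''(0)=0$, and $\rho=e^\chi$ wherever $\chi$ is defined.

The functions $\phi,\phi',\phi''$ are bounded by 1 and are $\alpha$-Hölder with constant 2. Under (A3), $|\phi|\ge\tau/2$ on $[-R-\tau/2,R+\tau/2]$. On this interval, the identity $\psi''=\phi''/\phi-(\phi'/\phi)^2$ gives
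$$|\chi''(u)-\chi''(u')|\le K|u-u'|^\alpha,\qquad K=100/\tau^3. \tag{2}$$

Throughout, $Z$ is a standard normal variable. For a function $f$ on $\mathbb R$ and a vector $y\in\mathbb R^N$, define
$$\bar f(\lambda)=\mathbb Ef(\lambda+\sigma Z),\qquad M_f(y)=U^{\mathsf T}\operatorname{diag}\big(f(y_1),\dots,f(y_N)\big)U.$$
For real $f$, the matrix $M_f(y)$ is symmetric with operator norm at most $\sup|f|$. We write $\|\cdot\|_r$ for the $\ell^r$ norm and $M_{j\cdot}$ for the $j$th row of $M$.

### B. A limit theorem

Let $g=(g_1,g_2)^{\mathsf T}:\mathbb R\to\mathbb R^2$. Define the statistics
$$T_j=\sum_kU_{kj}\,g(Y_k),\qquad J_{jn}=\sum_kU_{kj}U_{kn}\,g'(Y_k),\qquad \hat Q_j=\sum_kU_{kj}^2\,(gg^{\mathsf T})(Y_k). \tag{3}$$
Thus $T$ is the inverse transform of the processed coefficients, and $J_{jn}=\partial T_j/\partial X_n$. Their deterministic counterparts are
$$b_j=\sum_kU_{kj}\,\bar g(\Lambda_k),\qquad P_{jn}=\sum_kU_{kj}U_{kn}\,\bar g'(\Lambda_k),\qquad Q_j=\sum_kU_{kj}^2\,\overline{gg^{\mathsf T}}(\Lambda_k).$$
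We also put $\Gamma_j=\sum_kU_{kj}^2\,\bar g(\Lambda_k)\bar g(\Lambda_k)^{\mathsf T}$. Superscripts denote components, so that $P^{(l)}=M_{\bar g_l'}(\Lambda)$. For $\xi\in\mathbb R^2$, let
$$m_j(\xi)=\exp\Big(\mathrm i\,\xi\cdot b_j-\tfrac12\xi^{\mathsf T}(Q_j-\Gamma_j)\xi\Big)\prod_{n=1}^N\rho(\xi\cdot P_{jn}). \tag{4}$$

**Theorem 1.** *Assume (A1). Let $\Lambda\in\mathbb R^N$ be arbitrary, let $A\ge1$ and put $\gamma=\alpha/24$. There is a constant $C=C(a,A)$ with the following properties.*

*(i) If $f:\mathbb R\to\mathbb R$ is smooth, and $f$ and its first three derivatives are bounded by $A$, then*
$$\mathbb E\,\frac1N\sum_j\big\|\big(M_f(Y)-M_{\bar f}(\Lambda)\big)_{j\cdot}\big\|_a\le C\mu^\gamma.$$

*(ii) Suppose that $g_1,g_2$ are smooth and that they and their first four derivatives are bounded by $A$. Let $\xi_1,\dots,\xi_N\in\mathbb R^2$ be deterministic with $|\xi_j|\le A$. Let $\mathcal W\subset\mathbb C^N$ be a deterministic finite set of vectors with entries of modulus at most $A$, such that $\log|\mathcal W|\le1/\mu$. Then*
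$$\mathbb E\max_{w\in\mathcal W}\Big|\frac1N\sum_jw_j\big(e^{\mathrm i\xi_j\cdot T_j}-m_j(\xi_j)\big)\Big|\le C\mu^\gamma.$$

*Proof:* See Appendix A.

The function $m_j$ is the characteristic function of $b_j+\sum_nP_{jn}X_n$ plus an independent centred Gaussian vector. The noise distribution therefore survives the nonlinearity, through the filter $P$, whereas the signal is replaced by $b$. We now choose $g$ so that $b$ is small and $P$ is not.

## III. THE SIGNAL-ERASING ESTIMATOR

### A. Preliminary results

Fix $p_0\in(0,1/2)$, and assume (A1)–(A3) with $p\le p_0$. In this section, $C$ and $c$ denote positive constants that depend only on $(a,R,\tau,p_0)$. We suppose that $\mu\le\mu_0$, where $\mu_0$ is a sufficiently small constant of the same kind. Put $\mathcal L=\log(1/\mu)$ and
$$\delta=\frac{1-2p_0}{8},\qquad \kappa=\sqrt{\frac{1-2\delta}{1+2\delta}},\qquad C_0=\frac2\gamma\log\frac2{1-2p_0},\qquad \epsilon=\min\Big(\frac\gamma{12},\frac\delta{C_0+1}\Big),$$
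$$t_0=\sqrt{\gamma\mathcal L},\qquad t_1=100R\delta^{-3/2},\qquad t_2=\sqrt{\epsilon\mathcal L},\qquad h=e^{-t_2^2}=\mu^\epsilon.$$
In particular, we may assume that $t_0\ge1$, $t_2\ge t_1$ and $h\le\tau/2$.

We first estimate the variance from the empirical characteristic function, as in [4]–[6]. Let $\hat\sigma^2$ be the projection on $[0,1]$ of
$$-\frac2{t_0^2}\log\Big(\frac1N\sum_k\cos(t_0Y_k)\Big), \tag{5}$$
with $\hat\sigma^2=1$ if the average is not positive. We also need the slight underestimate
$$\hat\nu=\mathcal L^{-1}\max\big(0,\lfloor\mathcal L\hat\sigma^2-C_0\rfloor\big).$$
Let $\mathcal V$ be the set of non-negative integer multiples $\nu$ of $1/\mathcal L$ such that $0\le\sigma^2-\nu\le(2C_0+1)/\mathcal L$. This set is deterministic and has at most $2C_0+2$ elements.

**Lemma 1.** *With probability at least $1-C\mu^{\gamma/5}$, we have $\hat\nu\in\mathcal V$ and $|\hat\sigma^2-\sigma^2|\le C(p+\mu^{\gamma/4})/\mathcal L$.*

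*Proof:* Apply Theorem 1(i) to $f(y)=t_0^{-3}\cos(t_0y)$ and take the trace. Since $e^{\sigma^2t_0^2/2}\le\mu^{-\gamma/2}$, the average in (5) equals $e^{-\sigma^2t_0^2/2}(\vartheta+\zeta)$, where
$$\vartheta=\frac1N\sum_k\cos(t_0\Lambda_k)\in[1-2p,1],\qquad \mathbb E|\zeta|\le Ct_0^3\mu^{\gamma/2}.$$
By Markov's inequality, $|\zeta|\le\mu^{\gamma/4}\le(1-2p_0)/2$ with the stated probability. On this event, $|\log(\vartheta+\zeta)|$ is bounded both by $C(p+\mu^{\gamma/4})$ and by $\log(2/(1-2p_0))$. The first bound gives the stated error. The second gives $|\hat\sigma^2-\sigma^2|\le C_0/\mathcal L$, and hence $\hat\nu\in\mathcal V$. ∎

For $t\ge1$ and $\nu\in[0,1]$, define the *eraser*
$$G_{t,\nu}(y)=2\int_0^1(1-s)\,\frac{\sin(tsy)}{ts}\,e^{\nu t^2s^2/2}\,ds. \tag{6}$$

**Lemma 2.** *Let $\nu\in\mathcal V$ and $g_l=G_{t_l,\nu}$ for $l=1,2$.*

*(i) The function $g_l$ and its first four derivatives are bounded by $5e^{t_l^2}$.*

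*(ii) We have $\bar g_l(0)=0$, $|\bar g_l|\le\pi/t_l$, $0\le\bar g_l'\le1$ and $\bar g_l'(0)\ge1-\delta$.*

*(iii) At least $\delta N$ indices $j$ satisfy $\min_lP^{(l)}_{jj}\ge1/2+2\delta$.*

*(iv) If $P^{(l)}_{jj}\ge1/2+\delta$, then $\sum_{n\ne j}\big(P^{(l)}_{jn}/P^{(l)}_{jj}\big)^2\le\kappa^2$.*

*Proof:* The derivative $G_{t,0}'(y)=\big(\sin(ty/2)/(ty/2)\big)^2$ lies in $[0,1]$ and has integral $\pi/t$ over $[0,\infty)$. Hence $|G_{t,0}|\le\pi/t$. The inequality $e^x-1\le xe^x$ gives $|G_{t,\nu}-G_{t,0}|\le te^{t^2/2}/6$. For $r\ge1$, the $r$th derivative of $G_{t,\nu}$ is bounded by $t^{r-1}e^{t^2/2}$. This proves (i).

Since $\nu\le\sigma^2$, formula (6) gives
$$\bar g_l(\lambda)=\mathbb E\,G_{t_l,0}\big(\lambda+\sqrt{\sigma^2-\nu}\,Z\big).$$
The first three assertions of (ii) follow. Moreover, $\bar g_l'(0)\ge e^{-(\sigma^2-\nu)t_l^2/2}\ge1-\delta$ by the choice of $\epsilon$.

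Let $\Pi_j=\sum_{k:\Lambda_k=0}U_{kj}^2$. These numbers lie in $[0,1]$, and their average is at least $1-p_0=1/2+4\delta$. So at least $\delta N$ of them are at least $1/2+3\delta$. By (ii), $P^{(l)}_{jj}\ge(1-\delta)\Pi_j\ge\Pi_j-\delta$, which proves (iii).

Finally, the eigenvalues of $P^{(l)}$ lie in $[0,1]$, so that $\sum_n(P^{(l)}_{jn})^2\le P^{(l)}_{jj}$. The sum in (iv) is therefore at most $1/P^{(l)}_{jj}-1\le\kappa^2$. ∎

Statements (iii) and (iv) show the role of the value one half. Below it, a positive fraction of the rows of the filter have more energy on the diagonal than off it.

### B. The estimator

Let $\omega$ be the continuous function that equals 0 on $(-\infty,1/2+\delta]$, equals 1 on $[1/2+2\delta,\infty)$, and is affine in between. Put $u_q=qh$ and $q_0=\lceil\kappa/(1-\kappa)\rceil$.

**Input:** $Y$, $U$ and $(a,R,\tau,p_0)$.

**1) [Variance]** Compute $\hat\sigma^2$ and $\hat\nu$.

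**2) [Erasure]** Compute the statistics (3) with $g_l=G_{t_l,\hat\nu}$. Set
$$\hat\omega_j=\omega\big(\min_lJ^{(l)}_{jj}\big),\qquad \hat\xi_j=\hat\xi_j(u,v)=\Big(\frac u{\max(J^{(1)}_{jj},1/2)},\ \frac v{\max(J^{(2)}_{jj},1/2)}\Big). \tag{7}$$
For a trial function $\tilde\chi:\mathbb R\to\mathbb C$, define
$$\hat\Theta(u,v;\tilde\chi)=\frac1N\sum_j\hat\omega_j\exp\Big(\mathrm i\,\hat\xi_j\cdot T_j+\tfrac12\hat\xi_j^{\mathsf T}\hat Q_j\hat\xi_j-\sum_{n\ne j}\tilde\chi(\hat\xi_j\cdot J_{jn})\Big). \tag{8}$$

**3) [Recursion]** Set $\hat\chi=0$ on $[-u_{q_0},u_{q_0}]$. For $q=q_0,q_0+1,\dots$, as long as $u_q<R$, do the following.

- Let $\hat\chi_q$ be the function already constructed on $[-u_q,u_q]$, extended continuously to $\mathbb R$ by constants.
- Using the principal logarithm, compute
$$D_q=\frac1{h^2}\operatorname{Log}\frac{\hat\Theta(u_q,h;\hat\chi_q)\,\hat\Theta(u_q,-h;\hat\chi_q)}{\hat\Theta(u_q,0;\hat\chi_q)^2}. \tag{9}$$
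Put $D_q=0$ if this expression is undefined.
- On $(u_q,u_{q+1}]$, let $\hat\chi''$ be the projection of $D_q$ on the disc $\{|z|\le Ku_{q+1}^\alpha\}$. Integrate twice so that $\hat\chi$ remains $C^1$, and put $\hat\chi(-u)=\overline{\hat\chi(u)}$.

**Output:** $\hat\psi(u)=\hat\chi(u)-\hat\sigma^2u^2/2$ and $\hat\phi=e^{\hat\psi}$. If $\mu>\mu_0$, we simply put $\hat\psi=0$.

The procedure takes $O(N^3)$ arithmetic operations and function evaluations. It uses neither the actual occupancy $p$ nor any bound on the SNR. We measure its error by
$$\ell_R(\hat\psi,\psi)=\operatorname*{ess\,sup}_{|u|\le R}|\hat\psi''(u)-\psi''(u)|.$$

**Theorem 2.** *Fix $a\in(2,3]$, $R\ge1$, $\tau\in(0,1/2]$ and $p_0\in(0,1/2)$. There are constants $C,c>0$ such that, for every $N$, every orthogonal $U$ with coherence $\mu\le1/2$, every $p\le p_0$ and every $(F,\Lambda)$ satisfying (A1)–(A3),*
$$\mathbb E\,\ell_R(\hat\psi,\psi)\le C\Big(\frac p{\log(1/\mu)}+\mu^c\Big). \tag{10}$$
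*The same bound holds for $\mathbb E\sup_{0<|u|\le R}|\hat\phi(u)-\phi(u)|/u^2$.*

**Remark 1.** The two erasers have different roles. The strong one, $g_2$, leaves a residual signal of power $O(p/\mathcal L)$. However, it can add Gaussian noise of very large variance, so we probe it only at frequencies $|v|\le h$. The mild one, $g_1$, can be probed at any $|u|\le R$, but its residual does not tend to zero. Taking the second logarithmic derivative in $v$ removes the factor that this residual contributes. It also makes the error quadratic in the residual of $g_2$, which is what gives the optimal rate.

### C. Proof of Theorem 2

Let $\mathcal X$ be the set of Lipschitz functions $\tilde\chi:\mathbb R\to\mathbb C$ such that $\tilde\chi(0)=0$ and, almost everywhere,
$$|\tilde\chi'(x)|\le2K|x|^{1+\alpha}\,\mathbb 1(|x|\le R).$$
The projection in Step 3 ensures that $|\hat\chi''(x)|\le2K|x|^\alpha$. Hence every $\hat\chi_q$ belongs to $\mathcal X$.

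For $\nu\in\mathcal V$, take $g_l=G_{t_l,\nu}$, and define $\omega_j$ and $\xi_j$ by (7) with $P$ in place of $J$. Put
$$w_j=\omega_j\exp\Big(\tfrac12\xi_j^{\mathsf T}Q_j\xi_j-\sum_{n\ne j}\tilde\chi(\xi_j\cdot P_{jn})\Big),\qquad \Theta(u,v;\tilde\chi)=\frac1N\sum_jw_j\,m_j(\xi_j). \tag{11}$$
The next lemma is uniform in $\tilde\chi$. This allows the recursion to reuse the same data at every step.

**Lemma 3.** *Fix $\nu\in\mathcal V$, $|u|\le R$ and $|v|\le h$, and compute $\hat\Theta$ with $\nu$ in place of $\hat\nu$. Then*
$$\mathbb E\sup_{\tilde\chi\in\mathcal X}|\hat\Theta(u,v;\tilde\chi)-\Theta(u,v;\tilde\chi)|\le Ch^5.$$

*Proof:* Replace $g_2$ by $hg_2$ and divide the second coordinates of $\xi_j$ and $\hat\xi_j$ by $h$, keeping $\omega_j$ and $\hat\omega_j$ as they are. This changes neither (8) nor (11), and we use this scaling throughout the proof. By Lemma 2(i), $g$ and its first four derivatives are now bounded by $C$. So are $\xi_j$, $\hat\xi_j$, $Q_j$, $\hat Q_j$, the Euclidean norms of the rows of $J$ and $P$, and $N^{-1}\sum_j|T_j|^2$. Since $|\tilde\chi(x)|\le Cx^2$, the weights $w_j$ and the terms of (8) are bounded too. The same holds for $m_j(\xi_j)$, because $|\rho(x)|\le e^{x^2/2}$.

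Let $r_j=\|J_{j\cdot}-P_{j\cdot}\|_a+|\hat Q_j-Q_j|$, so that $r_j\le C$. Theorem 1(i), applied to the functions $g_l'$ and $g_lg_{l'}$, gives
$$\mathbb E\,\frac1N\sum_jr_j^2\le C\mu^\gamma.$$
The quantities $\hat\omega_j$ and $\hat\xi_j$ are $C$-Lipschitz functions of the unscaled $J_{jj}$. Hence $|\hat\omega_j-\omega_j|+|\hat\xi_j-\xi_j|\le Cr_j/h$. For real vectors $x,x'$, Hölder's inequality gives
$$\sum_n|\tilde\chi(x_n)-\tilde\chi(x_n')|\le C(\|x\|_a+\|x'\|_a)^{a-1}\|x-x'\|_a.$$
Therefore the $j$th term of (8) differs from $w_je^{\mathrm i\xi_j\cdot T_j}$ by at most $C(1+|T_j|)r_j/h$, uniformly in $\tilde\chi$. By the Cauchy–Schwarz inequality, the average of these bounds has expectation at most $C\mu^{\gamma/2}/h$.

The functions of $\mathcal X$ are uniformly Lipschitz, vanish at 0, and are constant on each side of $[-R,R]$. So $\mathcal X$ contains a net of radius $\mu^{1/8}$ for the uniform norm whose log-cardinality is at most $C\mu^{-1/8}\le1/\mu$. Two elements of $\mathcal X$ at distance at most $\mu^{1/8}$ differ at $x$ by at most $C\mu^\gamma x^2$. For $|x|\le\mu^{1/24}$ this follows from $|\tilde\chi(x)|\le2K|x|^a$, and otherwise from $\mu^{1/8}\le\mu^{1/24}x^2$. Passing to the net thus changes each $w_j$ by at most $C\mu^\gamma$. Theorem 1(ii) now yields
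$$\mathbb E\sup_{\tilde\chi\in\mathcal X}\Big|\frac1N\sum_jw_je^{\mathrm i\xi_j\cdot T_j}-\Theta\Big|\le C\mu^\gamma.$$
The lemma follows, since $\epsilon\le\gamma/12$ implies $\mu^{\gamma/2}\le h^6$. ∎

The next lemma shows that each step of the recursion contracts the errors made before it.

**Lemma 4.** *Let $\nu\in\mathcal V$, $q\ge q_0$ and $u_q<R$. Let $\tilde\chi\in\mathcal X$ have a Lipschitz derivative on $[-u_q,u_q]$, and suppose that*
$$d:=\operatorname*{ess\,sup}_{|x|\le u_q}|\tilde\chi''(x)-\chi''(x)|\le\frac{\delta}{2R^2}.$$
*Then, for $|v|\le h$,*
$$\Theta(u_q,v;\tilde\chi)=\bar\omega\,e^{\chi(u_q+v)}\beta(v),$$
*where $\bar\omega\ge\delta$ does not depend on $v$ and $|\beta(v)-1|\le\delta$. Moreover, $\beta'$ is Lipschitz and, almost everywhere,*
$$|(\log\beta)''|\le\kappa d+C\big(d^2+p/t_2^2\big). \tag{12}$$

*Proof:* Put $\bar\omega=N^{-1}\sum_j\omega_j$, which is at least $\delta$ by Lemma 2(iii). Let $\langle\cdot\rangle$ denote the average over $j$ with weights $\omega_j/(N\bar\omega)$.

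Only indices with $\omega_j>0$ matter. For these, $\xi_j=(u_q/P^{(1)}_{jj},\,v/P^{(2)}_{jj})$. Write $\theta_{jn}=\xi_j\cdot P_{jn}$. Then $\theta_{jj}=u_q+v$. By Lemma 2(iv) and the choice of $q_0$,
$$\Big(\sum_{n\ne j}\theta_{jn}^2\Big)^{1/2}\le\kappa(u_q+h)\le u_q. \tag{13}$$
Let $\Delta=\chi-\tilde\chi$. On $[-u_q,u_q]$ we have $|\Delta'(x)|\le d|x|$ and $|\Delta(x)|\le dx^2/2$. Formulas (4) and (11) give the announced factorization with $\beta=\langle e^{z_j}\rangle$, where
$$z_j(v)=\mathrm i\,\xi_j\cdot b_j+\frac12\sum_kU_{kj}^2\big(\xi_j\cdot\bar g(\Lambda_k)\big)^2+\sum_{n\ne j}\Delta(\theta_{jn}). \tag{14}$$

By orthogonality, (A2) and Lemma 2(ii),
$$\big\langle(b_j^{(l)})^2\big\rangle\le\frac{\pi^2p}{\delta t_l^2},\qquad \big\langle\Gamma_j^{(22)}\big\rangle\le\frac{\pi^2p}{\delta t_2^2}. \tag{15}$$
It follows that $\langle|\xi_j\cdot b_j|\rangle\le4\pi R/(t_1\sqrt\delta)\le\delta/7$. Also, $|\xi_j\cdot\bar g(\Lambda_k)|\le4\pi R/t_1\le\delta^{3/2}/7$. By (13), the last sum in (14) has modulus at most $dR^2/2\le\delta/4$. Hence $\operatorname{Re}z_j\le\delta/2$ and $\langle|z_j|\rangle\le\delta/2$. Since $\delta\le1/8$, we obtain
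$$|\beta-1|\le\frac\delta2e^{\delta/2}\le\delta,\qquad \Big|\frac{e^{z_j}}\beta\Big|\le\frac{e^{\delta/2}}{1-\delta}\le e^{2\delta}\le\frac1\kappa.$$

Now differentiate (14) with respect to $v$. Lemma 2(iv), (13) and the Cauchy–Schwarz inequality give
$$|z_j'|\le2|b_j^{(2)}|+2\big(\Gamma_j^{(22)}\big)^{1/2}+Rd,\qquad |z_j''|\le4\Gamma_j^{(22)}+\kappa^2d\quad\text{a.e.}$$
Finally,
$$|(\log\beta)''|=\Big|\frac{\langle e^{z_j}(z_j''+z_j'^2)\rangle}\beta-\frac{\langle e^{z_j}z_j'\rangle^2}{\beta^2}\Big|\le\frac{\langle|z_j''|\rangle}\kappa+\frac{2\langle|z_j'|^2\rangle}{\kappa^2}.$$
Together with (15), this proves (12). ∎

*End of the proof of Theorem 2:* For $\mu>\mu_0$, the bound is trivial because $\psi''$ is bounded. Assume $\mu\le\mu_0$.

There are at most $C/h$ triples $(\nu,u_q,v)$ with $\nu\in\mathcal V$, $0\le u_q<R$ and $v\in\{0,h,-h\}$. By Lemma 3 and Markov's inequality, with probability at least $1-Ch$, we have $\sup_{\mathcal X}|\hat\Theta-\Theta|\le h^3$ for all of them. We work on the intersection of this event with that of Lemma 1.

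Let $d_q=\operatorname*{ess\,sup}_{|x|\le u_q}|\hat\chi''-\chi''|$, and suppose that $d_q\le\delta/(2R^2)$. Apply Lemma 4 with $\nu=\hat\nu$ and $\tilde\chi=\hat\chi_q$. If $\Theta$ replaces $\hat\Theta$, the ratio in (9) equals $\exp(h^2\tilde D_q)$, where
$$\tilde D_q=\int_{-h}^h\big[\chi''(u_q+v)+(\log\beta)''(v)\big]\,\frac{h-|v|}{h^2}\,dv.$$
We have $|\tilde D_q|\le C$ and $|\Theta|\ge\delta\tau/4$. The ratio in (9) is therefore close to 1, and $|D_q-\tilde D_q|\le Ch$.

For $x\in(u_q,u_{q+1}]$, inequality (2) shows that $\chi''(x)$ lies in the disc used in Step 3. The projection cannot increase the distance to $\chi''(x)$. Put $\varrho=p/t_2^2+h^\alpha$. From (2), (12) and conjugate symmetry, we obtain a constant $C_1$ such that
$$d_{q+1}\le\max\big\{d_q,\ \kappa d_q+C_1(d_q^2+\varrho)\big\}. \tag{16}$$

Let $\bar d=\max\{Kq_0,\,2C_1/(1-\kappa)\}\,\varrho$. By (2), $d_{q_0}\le\bar d$. If $\mu_0$ is small enough, then $\bar d\le\delta/(2R^2)$ and $C_1\bar d\le(1-\kappa)/2$. By (16), $d_q\le\bar d$ then implies $d_{q+1}\le\bar d$. Hence $|\hat\chi''-\chi''|\le\bar d$ almost everywhere on $[-R,R]$.

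Adding the variance error from Lemma 1 bounds $\ell_R(\hat\psi,\psi)$ by the right-hand side of (10) on our event. The complement has probability at most $C\mu^c$, and $\ell_R(\hat\psi,\psi)\le C$ always. This proves (10). The last assertion follows from $|\hat\psi(u)-\psi(u)|\le u^2\ell_R(\hat\psi,\psi)/2$. ∎

### D. Discussion on the optimality of the estimator

Let $\mathcal R(U,p)$ be the infimum, over all estimators, of the largest value of $\mathbb E\,\ell_R(\hat\psi,\psi)$ under (A1)–(A3).

Call $U$ *paired* if the time indices can be partitioned into pairs in such a way that every signal that is constant on each pair has at most $N/2$ non-zero coefficients. The real Fourier and Walsh–Hadamard transforms over frames of even length $L$ are paired: match the samples that are $L/2$ apart in a frame. So is the cosine transform of even length: match the samples that are symmetric about the centre of a frame.

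**Theorem 3.** *Let $p\in(0,1]$. The following statements hold with positive constants $c$ and $N_0$ that depend only on $R$.*

*(i) For every orthogonal $U$ and every $N\ge N_0$, we have $\mathcal R(U,p)\ge cp/\log N$. This bound already holds for estimating $\sigma^2$ when the noise is known to be Gaussian.*

*(ii) Let $U$ be paired and $p\ge1/2$. Let $F\in\mathcal F_a$, and let $\check F$ be the distribution of $-X_1$. For every test between $F$ and $\check F$, the suprema over signals of the two error probabilities sum to at least 1. In particular, $\mathcal R(U,p)\ge c$.*

*(iii) If $U$ acts separately on frames of length $L$, then $\mathcal R(U,p)\ge c(p/L)^{1-2/a}$.*

*Proof:* See Appendix B.

Statement (i), and statement (iii) for $L=1$, are essentially due to [5]. We include short proofs adapted to our class of distributions.

Suppose that $\mu\le N^{-\gamma_0}$ for some fixed $\gamma_0>0$. Theorems 2 and 3 then give a constant $c'>0$ such that, for large $N$,
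$$\mathcal R(U,p)\asymp\frac p{\log N}\qquad\text{uniformly for }N^{-c'}\le p\le p_0.$$
In this range, estimating the function $\psi''$ on $[-R,R]$ costs no more, up to a constant factor, than estimating one Gaussian variance. For paired transforms, the risk no longer tends to zero at $p=1/2$. Statement (iii) shows that frames of bounded length are insufficient. We do not claim that (10) is sharp when $\log(1/\mu)$ is much smaller than $\log N$.

## IV. APPLICATION TO SPECTRUM SENSING

We first pass from the characteristic function to the distribution.

**Corollary 1.** *Assume (A1) and (A2) with $p\le p_0<1/2$, along a sequence of transforms whose coherence tends to zero. For each of the two classes below, there is an estimator $\hat F$ that converges weakly to $F$ in probability, uniformly over the signals, for every $F$ in the class:*

*(a) the distributions in $\mathcal F_a$ that have moments of all orders and are determined by them;*

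*(b) the distributions in $\mathcal F_a$ whose characteristic function has no real zero.*

*Proof:* In case (a), use Theorem 2 with $(R,\tau)=(1,1/2)$, and put $I=[-1,1]$.

In case (b), put $I=\mathbb R$. Let $\hat\phi_{r,n}$ be the estimator built with $(R,\tau)=(r,1/n)$. Choose $n_N\to\infty$ so slowly that the worst-case risks of $\hat\phi_{r,n_N}$ over $\mathcal F_a(r,1/n_N)$ tend to zero uniformly over the integers $1\le r\le n_N$. Set $\hat\phi(u)=\hat\phi_{r,n_N}(u)$ for $r-1<|u|\le r$, and $\hat\phi(u)=0$ for $|u|>n_N$. For each fixed $r$, the distribution $F$ eventually belongs to $\mathcal F_a(r,1/n_N)$.

In both cases, the pseudo-distance $\int_I\min(1,|\hat\phi-\phi|)e^{-|u|}du$ tends to zero in probability. Choose $\hat F$ in a countable dense subset of $\mathcal F_a$ so that its characteristic function minimizes the pseudo-distance to $\hat\phi$, up to $1/N$. By the triangle inequality, the pseudo-distance from $\hat F$ to $F$ tends to zero in probability.

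The class $\mathcal F_a$ is weakly compact, and the pseudo-distance to $F$ is continuous on it. It remains to check that it vanishes only at $F$. This is clear in case (b). In case (a), a characteristic function equal to $\phi$ near the origin defines a distribution with the same moments as $F$, which must be $F$. ∎

After scaling, class (a) contains all centred distributions with an exponential moment. Class (b) contains all Gaussian scale mixtures with a finite moment of order $a$, including Student distributions and the Gaussian-mixture form of Middleton's class A noise [2].

**Random occurrences.** As in [1], suppose that the signals are random and independent of the noise, and that their occurrences are independent with probabilities at most $p<p_0$. Condition on the signal. The estimator does not depend on $p$, and (10) is affine in the occupancy. By Hoeffding's inequality, (10) therefore remains valid after adding $Ce^{-2N(p_0-p)^2}$. The amplitudes may be dependent, and they need neither moments nor a lower bound. Fading channels with memory are thus covered.

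**Complex samples.** Suppose that all in-phase and quadrature noise components are i.i.d. with distribution $F$. The complex DFT over non-overlapping frames of length $L$ is then a real orthogonal transform of these components, with $\mu=L^{-1/2}$, and Theorem 2 applies. Only the overall occupancy matters. Individual frames or frequency bins may be fully occupied.

**False alarm control.** Under the assumptions of Corollary 1, consider a continuous test statistic of a fixed number of time samples, such as a short-term energy or a peak amplitude. Assume that its distribution under noise alone is continuous. Set its threshold at the $(1-P_{fa})$-quantile computed under $\hat F$. By the continuous mapping theorem and Pólya's theorem, the estimated distribution function of the statistic converges uniformly, in probability. The false alarm probability on new noise samples therefore tends to $P_{fa}$ in probability. This calibration needs no silent period and no band known to be idle.

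## V. CONCLUSION AND PERSPECTIVES

Weak sparsity in an incoherent transform determines much more than the noise standard deviation. For i.i.d. noise with a bounded moment of order above two, and an occupancy bounded below one half, the characteristic function can be estimated around the origin whatever the signals. The rate is minimax for fixed occupancy and polynomially small coherence. The distribution itself is recovered in the two classes of Corollary 1. For the usual transforms of even length, one half is exactly where this stops being possible.

The constants in our proof are very large, and we make no claim about performance at practical sample sizes. Tuning the erasers for such sizes remains to be done. Other open questions are the minimax rates in the Kolmogorov and Wasserstein distances, the extension to coloured noise, and the critical occupancy of transforms that are not paired, such as the Fourier transform of prime length.

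## APPENDIX A
## PROOF OF THEOREM 1

In this appendix, $C$ depends only on $a$ and $A$. Put $B=\mu^{-1/12}\ge1$ and $\theta_{jn}=\xi_j\cdot P_{jn}$. The rows and columns of $(\theta_{jn})$ have Euclidean norms at most $C$. The same holds for $(\xi_j\cdot J_{jn})$, whatever the value of the noise.

**Step 1: truncation.** Let
$$X_n'=X_n\mathbb 1(|X_n|\le B)-\mathbb E\big[X_n\mathbb 1(|X_n|\le B)\big]+\varsigma s_n,$$
where the $s_n$ are independent random signs, independent of $X$, and $\varsigma\ge0$ is chosen so that $\operatorname{Var}X_n'=\sigma^2$. Then $\varsigma^2\le\min(1,2B^{-\alpha})$, $|X_n'|\le3B$ and $\mathbb E(X_n-X_n')^2\le3B^{-\alpha}$.

Replacing $X$ by $X'$ changes $T$ in Euclidean norm, and $M_f(Y)$ in Frobenius norm, by at most $C\|X-X'\|_2$. It changes $m_j(\xi_j)$ only through $\prod_n\phi(\theta_{jn})$, and hence by at most $C\,\mathbb E|\sum_n\theta_{jn}(X_n-X_n')|$. The left-hand sides of (i) and (ii) therefore change by at most $CB^{-\alpha/2}=C\mu^\gamma$.

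From now on, we assume only that the $X_n$ are i.i.d., centred, of variance $\sigma^2\le1$, and bounded by $3B$. In particular, $\mathbb E|X_n|^3\le3B$ and $\mathbb EX_n^4\le9B^2$. Note that $\rho'(x)=e^{\sigma^2x^2/2}(\phi'(x)+\sigma^2x\phi(x))$. Taylor's formula then gives, for $|x|\le C$,
$$|\rho(x)|\le e^{x^2/2},\qquad|\rho(x)-1|\le C|x|,\qquad|\rho'(x)|\le CBx^2. \tag{17}$$

Let $Z_1,\dots,Z_N$ be independent standard normal variables, independent of $X$. For $I\subset\{1,\dots,N\}$, the *hybrid* $\eta^I$ has coordinates $\sigma Z_n$ for $n\in I$ and $X_n$ otherwise. We write $T(\eta)$ and $J(\eta)$ for the statistics (3) computed at $\Lambda+U\eta$.

**Step 2: concentration.** Let $H:\mathbb R^N\to\mathbb R$ be smooth, with $\sup\|\nabla H\|_2\le\ell$ and $\sum_n\sup|\partial_n^2H|^2\le\ell^2$. We claim that, for every hybrid $\eta$,
$$\mathbb P\big(|H(\eta)-\mathbb EH(\eta)|>x\big)\le4\exp\big(-x^2/(CB^4\ell^2)\big). \tag{18}$$

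We use [14, Theorem 6.7], which reads as follows. Let $W$ be a function of independent variables, and let $W_n$ be its infimum over the $n$th variable. If $\sum_n(W-W_n)^2\le V$ almost surely, then $\mathbb P(W-\mathbb EW>x)\le e^{-x^2/(2V)}$.

Changing one bounded coordinate changes $H$ by at most $6B|\partial_nH(\eta)|+18B^2\sup|\partial_n^2H|$. The squares of these bounds sum to at most $CB^4\ell^2$. Conditionally on the Gaussian coordinates, the cited theorem thus applies to both $H$ and $-H$. The conditional mean is an $\ell$-Lipschitz function of the $Z_n$. By Gaussian concentration [14, Theorem 5.6], each of its tails is bounded by $e^{-x^2/(2\ell^2)}$. This proves (18).

**Step 3: proof of (i).** Let $\eta$ be a hybrid. Put $H(\eta)=M_f(\Lambda+U\eta)_{jm}$ and $v_{jm}=\sum_kU_{kj}^2U_{km}^2$. By orthogonality, $\|\nabla H\|_2^2\le A^2v_{jm}$. By Jensen's inequality,
$$\sum_n\sup|\partial_n^2H|^2\le A^2\sum_n\Big(\sum_k|U_{kj}U_{km}|\,U_{kn}^2\Big)^2\le A^2v_{jm}.$$
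Thus (18) gives $\mathbb E|H-\mathbb EH|^3\le CB^6v_{jm}^{3/2}$. Since $v_{jm}\le\mu^2$ and $\sum_mv_{jm}=1$, these third moments sum over $m$ to at most $CB^6\mu$.

The classical Lindeberg bound gives
$$\big|\mathbb Ef\big((\Lambda+U\eta)_k\big)-\bar f(\Lambda_k)\big|\le CB\sum_n|U_{kn}|^3\le CB\mu.$$
So $\mathbb EM_f(\Lambda+U\eta)-M_{\bar f}(\Lambda)$ has operator norm at most $CB\mu$. Consequently, every row or column $x$ of $M_f(\Lambda+U\eta)-M_{\bar f}(\Lambda)$ satisfies
$$\mathbb E\|x\|_3\le CB^2\mu^{1/3}=C\mu^{1/6},\qquad\|x\|_2\le2A. \tag{19}$$
Hölder's inequality gives $\|x\|_a^a\le\|x\|_2^{2(1-\alpha)}\|x\|_3^{3\alpha}$, so that $\|x\|_a\le C\|x\|_3^\alpha$. Hence $\mathbb E\|x\|_a\le C\mu^{\alpha/6}$, which proves (i).

**Step 4: the mean in (ii).** Fix $w\in\mathcal W$, and put
$$f_j(\eta)=e^{\mathrm i\xi_j\cdot T_j(\eta)},\qquad w_j^I=w_j\prod_{n\in I}\rho(\theta_{jn}),\qquad\Phi(I)=\frac1N\sum_jw_j^I\,\mathbb Ef_j(\eta^I).$$
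The factors $\rho$ compensate for the coordinates that have been made Gaussian. By (17), $|w_j^I|\le C$. We shall prove that, for every $I$,
$$\Big|\sum_m\big[\Phi(I\setminus\{m\})-\Phi(I\cup\{m\})\big]\Big|\le C\mu^{1/12}. \tag{20}$$

Fix $I$ and write $\eta=\eta^I$. Let $\eta^m$ be $\eta$ with its $m$th coordinate set to zero, and let $e_m$ be the $m$th basis vector. Put $Y^m=\Lambda+U\eta^m$ and $\hat\theta_{jm}=\xi_j\cdot J_{jm}(\eta^m)$. For $y\in\mathbb R$, define
$$r_{km}(y)=g(Y_k^m+yU_{km})-g(Y_k^m)-yU_{km}g'(Y_k^m),\qquad\Delta_{jm}(y)=\xi_j\cdot\sum_kU_{kj}\,r_{km}(y).$$
Since $|r_{km}(y)|\le Cy^2U_{km}^2$, orthogonality gives $\sum_j\Delta_{jm}(y)^2\le Cy^4\mu^2$. We also have the exact identity
$$f_j(\eta^m+ye_m)=f_j(\eta^m)\exp\big(\mathrm iy\hat\theta_{jm}+\mathrm i\Delta_{jm}(y)\big).$$
For real $x$ and $\Delta$, we have $|e^{\mathrm i(x+\Delta)}-e^{\mathrm ix}-\mathrm i\Delta|\le\Delta^2/2+|x\Delta|$. We may therefore replace the last exponential by $e^{\mathrm iy\hat\theta_{jm}}+\mathrm i\Delta_{jm}(y)$. The resulting errors sum over $j$ to at most $C(y^4\mu^2+|y|^3\mu)$.

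Now integrate over $y=X_m$ and over $y=\sigma Z_m$, both of which are independent of $\eta^m$. In the Gaussian case, the factor $\rho(\theta_{jm})$ that multiplies $\Delta_{jm}$ can be replaced by 1. By (17) and the Cauchy–Schwarz inequality, this costs at most $C\mu$ after summation over $j$. With $z_{jm}=w_j^{I\setminus\{m\}}f_j(\eta^m)$, we obtain
$$\Phi(I\setminus\{m\})-\Phi(I\cup\{m\})=\frac1N\Big(\mathbb E\,\Sigma_m+\mathrm i\,\mathbb E\,\Sigma_m'+O(B^2\mu)\Big), \tag{21}$$
where
$$\Sigma_m=\sum_jz_{jm}\,e^{-\sigma^2\hat\theta_{jm}^2/2}\big[\rho(\hat\theta_{jm})-\rho(\theta_{jm})\big],\qquad\Sigma_m'=\sum_jz_{jm}\,\xi_j\cdot\sum_kU_{kj}\,\tilde r_{km},$$
and $\tilde r_{km}=\mathbb E[r_{km}(X_m)-r_{km}(\sigma Z_m)\mid\eta^m]$. The variables $X_m$ and $\sigma Z_m$ have the same second moment, so a third-order expansion gives $|\tilde r_{km}|\le CB|U_{km}|^3$.

*The term $\Sigma_m$.* By (17),
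$$|\Sigma_m|\le CB\sum_j|\hat\theta_{jm}-\theta_{jm}|\,(|\hat\theta_{jm}|+|\theta_{jm}|)^2\le CB\max_j|\hat\theta_{jm}-\theta_{jm}|.$$
The matrices $J^{(l)}(\eta^m)$ and $J^{(l)}(\eta)$ differ by at most $C\mu|\eta_m|$ in operator norm. Applying (19) to $g_1'$ and $g_2'$ therefore gives $\mathbb E|\Sigma_m|\le CB\mu^{1/6}=C\mu^{1/12}$.

*The term $\Sigma_m'$.* Here we sum over $m$ before bounding. Put $z_j=w_j^If_j(\eta)$, which does not depend on $m$. By (17) and the Lipschitz property of $T$,
$$\sum_j|z_{jm}-z_j|^2\le C(1+\eta_m^2).$$
Also, $\sum_k|\tilde r_{km}|^2\le CB^2\mu^4$. Replacing $z_{jm}$ by $z_j$ in $\Sigma_m'$ thus costs at most $CB\mu^2$ in expectation. After this replacement, $\Sigma_m'$ becomes $\sum_k\zeta_k\cdot\tilde r_{km}$, where $\zeta_k=\sum_jU_{kj}z_j\xi_j$. By orthogonality, $\sum_k|\zeta_k|^2\le CN$. Hence
$$\frac1N\sum_m\sum_k|\zeta_k|\,|\tilde r_{km}|\le\frac{CB\mu}N\sum_k|\zeta_k|\le CB\mu.$$
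Summing (21) over $m$ now proves (20).

Let $I_s$ be a random set that contains each index independently with probability $s$. Then
$$\frac d{ds}\mathbb E\,\Phi(I_s)=\mathbb E\sum_m\big[\Phi(I_s\cup\{m\})-\Phi(I_s\setminus\{m\})\big].$$
Integrating over $[0,1]$ and using (20), we get $|\Phi(\emptyset)-\Phi(\{1,\dots,N\})|\le C\mu^{1/12}$.

When all coordinates are Gaussian, the $Y_k$ are independent. Then $\xi_j\cdot T_j$ is a sum of independent variables, with mean $\xi_j\cdot b_j$ and variance $\xi_j^{\mathsf T}(Q_j-\Gamma_j)\xi_j$. Their third absolute central moments sum to at most $C\mu$. The Lindeberg bound gives $\Phi(\{1,\dots,N\})=N^{-1}\sum_jw_jm_j(\xi_j)+O(\mu)$. We conclude that
$$\Big|\frac1N\sum_jw_j\big(\mathbb Ef_j(X)-m_j(\xi_j)\big)\Big|\le C\mu^{1/12}. \tag{22}$$

**Step 5: the fluctuations in (ii).** Let $H$ be the real or imaginary part of $N^{-1}\sum_jw_jf_j$. The matrices $J^{(l)}$ have bounded operator norms, so $\|\nabla H\|_2\le CN^{-1/2}\le C\mu$. Furthermore,
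$$\sum_j|\partial_n^2T_j|^2=\sum_kU_{kn}^4|g''(Y_k)|^2\le C\mu^2.$$
It follows that
$$|\partial_n^2H|\le\frac CN\sum_j\big(|J_{jn}|^2+|\partial_n^2T_j|\big)\le\frac{C(1+\sqrt N\mu)}N\le\frac{C\mu}{\sqrt N}.$$
Thus (18) holds with $\ell=C\mu$. By a union bound, the expected largest deviation from the mean over $w\in\mathcal W$ is at most
$$CB^2\mu\sqrt{1+\log|\mathcal W|}\le C\mu^{1/3}.$$
Together with (22), this proves (ii). ∎

## APPENDIX B
## PROOF OF THEOREM 3

We use Le Cam's two-point bound. Consider two noise distributions at distance $D$ for the loss, each paired with a prior on signals satisfying (A2). If the two resulting distributions of $Y$ are at total variation distance $V$, then every estimator has worst-case risk at least $D(1-V)/2$.

A prior whose expected number of non-zero coefficients is at most $pN/10$ violates (A2) with probability at most $1/10$. Conditioning it on (A2) moves the distribution of $Y$ by at most $1/10$ in total variation.

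**Proof of statement (i).** We match characteristic functions by compound Poisson distributions, following the idea of Jacod and Reiss [15]. Put $\sigma_0^2=1/(4R^2)$. Centred Gaussian distributions with variance in $[\sigma_0^2,2\sigma_0^2]$ belong to $\mathcal F_a(R,\tau)$. For such noise, $UX$ has the same distribution as $X$.

Fix a real even Schwartz function $f$ whose Fourier transform equals $-x^2/2$ on $[-1,1]$. Put
$$\Omega^2=6\sigma_0^{-2}\log N,\qquad s=\frac p{10\,\Omega^2\|f\|_1},\qquad\lambda(dy)=s\,\Omega^3f(\Omega y)\,dy.$$
For large $N$, we have $s\le\sigma_0^2$. The signed measure $\lambda$ has total variation $p/10$, and
$$\int(e^{\mathrm ixy}-1)\,\lambda(dy)=-sx^2/2\qquad\text{for }|x|\le\Omega.$$
Let $\Pi_+$ and $\Pi_-$ be the compound Poisson distributions whose Lévy measures are the positive and negative parts of $\lambda$. Each gives mass at most $p/10$ to $\mathbb R\setminus\{0\}$.

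The distributions $\Pi_+*\mathcal N(0,\sigma_0^2)$ and $\Pi_-*\mathcal N(0,\sigma_0^2+s)$ have the same characteristic function on $[-\Omega,\Omega]$. By Fourier inversion, their densities differ by at most $Ce^{-\sigma_0^2\Omega^2/2}=CN^{-3}$. Their second moments are bounded, since $\int y^2|\lambda|(dy)=s\int y^2|f(y)|\,dy$. Splitting the line at $|y|=N$ bounds their total variation distance by $CN^{-2}$. Their $N$-fold products are thus within $C/N$.

Draw the $\Lambda_k$ independently from $\Pi_+$ or from $\Pi_-$, and condition on (A2). The two-point bound applies with $D=s$ and $V\le1/5+C/N$.

**Proof of statement (ii).** On each pair $\{j,j'\}$, let the signal take a common value $W\sim\mathcal N(0,v^2)$, independently across pairs. Such a signal satisfies (A2). With $W'=W+X_j+X_{j'}$, the two samples of the record are
$$(W+X_j,\ W+X_{j'})=(W'-X_{j'},\ W'-X_j).$$
Given $X$, the distribution of $W'$ is within $|X_j+X_{j'}|/v$ of $\mathcal N(0,v^2)$ in total variation. If $W'$ is replaced by an independent $\mathcal N(0,v^2)$ variable, the right-hand side has exactly the distribution of the two samples under noise $\check F$.

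The distributions of the whole record under $F$ and under $\check F$ are therefore within $N/v$. Letting $v\to\infty$ proves the assertion about tests. For the risk, take for $F$ a centred exponential distribution with scale $1/(2R)$. Both $F$ and $\check F$ belong to $\mathcal F_a(R,\tau)$, and their distance for $\ell_R$ is a positive number that depends only on $R$.

**Proof of statement (iii).** Put $q=p/(10L)$. Let $F_1$ give mass $q/2$ to each of the points $\pm q^{-1/a}$, and mass $1-q$ to 0. Both $F_1$ and the point mass at 0 belong to $\mathcal F_a(R,\tau)$, and their variances differ by $q^{1-2/a}$.

Let $X$ have i.i.d. coordinates with distribution $F_1$. The observation $UX$ can be read either as noise without signal or as the signal $\Lambda=UX$ without noise. In the second reading, the expected number of non-zero coefficients is at most $LqN=pN/10$. The two-point bound applies with $D\ge q^{1-2/a}$ and $V\le1/10$. ∎
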